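# Correctly Rounded Revisable Evidence Updates at the Cost of Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftREU (Zou and Donz, 2026) maintains a revisable evidence ledger with $H$ slots and $N$ worlds in $O(N\log H)$ time per update. Its log masses carry rounding errors that depend on slot assignment and on record folding. We maintain the *correctly rounded* log masses deterministically in $O(N\log\log H)$ worst-case time per update and $O(NH)$ space. This holds for every binary floating-point format whose significand and exponent each fit in a word. Reads and branch previews take $O(N)$ time, and folding changes no output bit. The bound comes from an equivalence: the update time per world is at most the per-key cost of sorting exponents, and any structure that maintains a log mass even to within a factor of two can sort at its own operation cost. The construction defers each signed-digit update by a time proportional to the number of digits above it, and uses no hashing. We also give a tempered read whose error is independent of evidence magnitudes, and we determine the optimal sign-agreement threshold for commit-gated straight-through gradients.

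## 1 Introduction

SoftREU [1] represents evidence about each world $z$ by a zero count $n_z$ and a log mass $b_z$, and answers queries from $p_\beta=\operatorname{softmax}(b-\beta n)$. Named evidence can be edited or withdrawn, so every $b_z$ is a floating-point sum under insertions and deletions. The aggregation theorem of that paper [1, Theorem 4.2] stores the summands in a segment tree. An update costs $O(N\log H)$, and the root agrees bitwise with a rebuild of the same tree.

Three limitations remain.

1. **Logarithmic cost.** Every update and every preview of a candidate edit walks a root path. For updates, no subtraction-free scheme can avoid the factor $\log H$.
2. **Rounding among live records.** The root can lose all significant digits, and it changes when records are permuted or folded. A long fixed-point accumulator is exact, but its length is exponential in the exponent width. A sparse accumulator is short, but it must find the digits that a new term cancels.
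3. **Sensitivity to large scores.** The posterior error bound of [1] becomes vacuous for large log factors. Its gradient sign test is quadratic in the score changes and covers only single-world outcomes.

Our main result, Theorem 4.4, removes the first two limitations together. The paper has three parts.

- **Signed-digit tables (Section 3).** A single carry step per addition keeps an exact sum sparse under any number of revisions (Lemma 3.2). Its leading $2v+6$ nonzero digits determine the rounded value after *any* $v$ further digit additions (Lemma 3.3).
- **Aggregation at sorting cost (Section 4).** If exponents can be sorted in time $\sigma$ per key, correctly rounded log masses can be maintained in $O(N\sigma)$ worst-case time per update (Theorem 4.4). This gives $O(N\log\log H)$ for all formats and $O(N)$ uniformly over the IEEE binary formats. The converse reduction holds for every exponent width (Proposition 4.5).
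- **Reads and gradients (Section 5).** Rounding exact score gaps gives total-variation error at most $u\log N/(1-u)$, where $u$ is the unit roundoff (Proposition 5.1). We also replace the sign test of [1, Theorem 5.3] by the optimal one, for both single-world and multi-world outcomes (Theorem 5.2).

Section 6 works through binary64 examples. Section 7 discusses earlier work and the scope of the results.

## 2 Background: SoftREU Aggregation and Its Logarithmic Barrier

**Ledger.** Let $\Omega$ be a set of $N$ worlds, let $H\ge1$ be the handle capacity, and put $m=H+1$. The aggregate is

$$n_z=\sum_{i=0}^H n_{iz},\qquad b_z=\sum_{i=0}^H b_{iz},$$

where both sums are exact. Index $0$ holds the prior. If handle $i$ is live and visible, or has been folded by Seal, then $n_{iz}\in\{0,1\}$ and $b_{iz}$ are its zero indicator and its encoded log factor. Otherwise both vanish. A sealed handle is never changed again. We keep the record layer of [1] and study only the aggregation.

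**Machine model.** We use a word RAM with multiplication and word length $W\ge\log_2m$. A format with precision $P$ and exponent width $E$, where $2\le P,E\le W$, consists of the numbers

$$\mu\,2^{e+e_0},\qquad \mu,e\in\mathbb Z,\quad |\mu|<2^P,\quad 0\le e<2^E .$$

The $b_{iz}$ belong to this format and may have either sign. The finite binary64 numbers are covered by $P=53$ and $E=11$.

Let $\operatorname{RN}$ round to the nearest number with $P$ significant bits, with ties to even and unbounded exponent. Then $|\operatorname{RN}(x)-x|\le u|x|$ for $u=2^{-P}$. On sums of machine numbers this is IEEE rounding unless the final result overflows. Scaling by a power of two commutes with $\operatorname{RN}$, so in Sections 3 and 4 we take $e_0=0$, and all sums are integers.

Call an integer $\sigma\ge1$ a **sorting cost** if any $r\le m$ records with $E$-bit keys can be sorted deterministically in $O(r\sigma)$ time and $O(r)$ words.

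**Imported results.** We use three published results.

- Word-size integers can be sorted in linear space in $O(r\log\log r)$ deterministic time [2], and in $O(r\sqrt{\log\log r})$ expected time [3].
- A set of $W^{O(1)}$ integers can be stored deterministically in linear space, with insertion, deletion, predecessor and successor in $O(1)$ time each [4]. We call this a *small set*. Keys may carry $O(1)$ words of data.
- The most significant bit of a word can be found in $O(1)$ time [5].

**Why additions alone cannot be faster.** The usual semigroup argument [6] applies. Suppose a deterministic scheme only adds stored values and must always hold the formal sum of the live inputs. With $r$ live inputs, that sum was computed by a binary tree with $r$ leaves. Withdraw a deepest leaf. It has at least $\log_2r$ ancestors, and none of them can be used again. Inserting $m$ inputs and withdrawing them in this way forces $\log_2(m!)$ additions. A faster method therefore has to leave this model.

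## 3 Signed-Digit Tables: Local Carries and Stable Truncation

Fix a positive integer $\nu=O(m)$, specified in Section 4. Choose a base $B=2^\omega\ge16\nu$, where $\omega$ is a power of two with $2W+2\le\omega=O(W)$.

A **piece** is a pair of integers $(k,\delta)$ with position $k\ge0$ and $|\delta|<B$. Its value is $\delta B^k$. An integer $\mu2^e$ with $|\mu|<B$ splits in constant time into two pieces, possibly zero, at positions $\lfloor e/\omega\rfloor$ and $\lfloor e/\omega\rfloor+1$.

For a list of pieces, the *column sum* $c_k$ is the sum of the $\delta$'s at position $k$. The list has **load** at most $\nu$ if some list of at most $\nu$ pieces has the same column sums. In that case at most $\nu$ columns are nonzero, and

$$\Bigl|\sum_{j\le k}c_jB^j\Bigr|\le\nu B^{k+1}. \tag{1}$$

### 3.1 One Carry per Addition

**Definition 3.1 (Digit table).** A *table* is a finitely supported integer sequence $(d_k)_{k\ge0}$, with value $\sum_kd_kB^k$. It is *tame* if $|d_k|\le3B/4$ for all $k$. To *apply* a piece $(k,\delta)$, write $d_k+\delta=qB+r$ with $-B/2\le r<B/2$, and set

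$$d_k\leftarrow r,\qquad d_{k+1}\leftarrow d_{k+1}+q .$$

No further carry is propagated.

An application adds the value of the piece and changes at most two digits. Since $B\ge16$, a tame table satisfies

$$\sum_{j<k}|d_j|B^j\le\frac{3B}{4}\cdot\frac{B^k}{B-1}\le\frac45B^k . \tag{2}$$

In particular, its sign is the sign of its highest nonzero digit.

**Lemma 3.2 (Tameness and sparsity).** *Apply a list of pieces to the zero table. If every prefix of the list has load at most $\nu$, then after each application the table is tame and has at most $2\nu$ nonzero digits.*

*Proof.* Let $Q_k$ be the total carry sent so far from $k$ to $k+1$, and put $Q_{-1}=0$. Then $d_j=c_j+Q_{j-1}-BQ_j$, so

$$\sum_{j\le k}d_jB^j+Q_kB^{k+1}=\sum_{j\le k}c_jB^j. \tag{3}$$

Whenever the table is tame, (1)–(3) give $|Q_k|\le\nu+4/5$, and hence $|Q_k|\le\nu$.

Suppose the table has been tame up to the application of $(k,\delta)$. Then $|q|\le2$, and afterwards $|d_k|\le B/2$. Consider the moment just after the last application at position $k+1$, or the start if there was none. At that moment $|d_{k+1}|\le B/2$. Since then $d_{k+1}$ has changed by exactly the change in $Q_k$. Therefore

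$$|d_{k+1}|\le B/2+2\nu+2\le3B/4,$$

and tameness follows by induction.

For sparsity, suppose $c_k=c_{k-1}=0$, with $c_{-1}=0$. By (1), the right side of (3) has magnitude at most $\nu B^{k-1}\le B^k/16$. With (2), this gives $|d_k+BQ_k|\le\frac1{16}+\frac45<1$. So $B$ divides $d_k$, and $d_k=0$. Every nonzero digit thus lies at a nonzero column or directly above one. ∎

### 3.2 Truncation That Survives Future Updates

Later updates can cancel the leading digits of a table. The next lemma limits how deep this cancellation can reach.

**Lemma 3.3 (Stable truncation).** *Let $v+2\le\nu$. Let $Z$ be the value of a tame table with at least $2v+6$ nonzero digits, the lowest at position $h$. Let $X$ be an integer with $|X-Z|\le B^h$. Then for every sum $V$ of at most $v$ pieces,*

$$\operatorname{RN}(X+V)=\operatorname{RN}(Z+V).$$

*Proof.* Suppose the two roundings differ. Then the closed interval between the integers $X+V$ and $Z+V$ contains an integer $\xi$ with at most $P+1$ significant bits. This is immediate if the interval meets $[-2^{P+1},2^{P+1}]$. Otherwise take a midpoint of consecutive $P$-bit numbers in the interval.

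Thus $Z+y+(V-\xi)=0$ for some $|y|\le B^h$, and $V-\xi$ is a sum of at most $v+2$ pieces. The table has at least $2v+5$ nonzero digits above $h$. Hence there is $k>h$ with $d_k\ne0$ such that none of these pieces has position $k$ or $k-1$.

Collecting all terms above position $k$ gives $aB^{k+1}+d_kB^k+\varepsilon=0$ with $a\in\mathbb Z$ and

$$|\varepsilon|\le\tfrac45B^k+(v+2)B^{k-1}+B^h\le\bigl(\tfrac45+\tfrac1{16}+\tfrac1{16}\bigr)B^k<B^k .$$

It follows that $aB+d_k=0$, contradicting $0<|d_k|<B$. ∎

**Lemma 3.4 (Small tables).** *If the nonzero digits of a tame table are stored in a small set, then applying a piece and rounding the value each take $O(1)$ time.*

*Proof.* An application accesses two digits. For rounding, a table supported on positions $0,1,2$ has an $O(1)$-word value. Otherwise let $k>2$ be the highest nonzero position, and put

$$G=d_kB^2+d_{k-1}B+d_{k-2}.$$

Let $\chi$ be the sign of the highest nonzero digit below position $k-2$, with $\chi=0$ if there is none. By (2), the value is $B^{k-2}(G+\varepsilon)$ with $|\varepsilon|<1$ and $\operatorname{sign}\varepsilon=\chi$. Also $|G|\ge B^2/5>2^{P+1}$, so all rounding boundaries within distance one of $G$ are integers. The rounded value is therefore $B^{k-2}\operatorname{RN}(G+\chi/2)$. ∎

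## 4 Sorting-Time Aggregation, Constant-Time Previews, and Exact Folding

We first treat one world. Inserting a summand emits its two pieces, and deleting it emits their negations. Every prefix of the resulting stream has load at most $2m$, and every position fits in $E$ bits.

Let $\lambda=\lceil\log_2m\rceil+1$ and $g=2\lambda^2$. Let $I\ge0$ be least with $2^Ig\ge m$, and set

$$\nu=2m+2^{I+1}g+13g .$$

Then $8\le g=O(W^2)$, $I+1\le\lambda$, and $\nu\le17\cdot2^Ig=O(m)$. We cut the stream into **batches** of $g$ pieces and process batch $t$ in **round** $t=1,2,\dots$

### 4.1 Deferred Application

The *main table* is stored in **buckets**. A bucket is an interval of positions, together with a small set holding the nonzero digits in that interval. The intervals partition the nonnegative integers. Each bucket holds between $g$ and $8g$ digits, except that a sole bucket may hold fewer.

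The buckets form a linked list and a balanced search tree with subtree sizes. Searching, selecting, inserting and deleting in this tree take $O(\lambda)$ time.

A digit change that violates the size rule triggers an immediate **repair**:

- A bucket of size $8g+1$ is split in half.
- A bucket of size $g-1$ is merged with a neighbour, and the union is split in half if its size exceeds $6g$.

A repair takes $O(g)$ time and creates at most one new interval boundary. We regard the resulting buckets as new. Their sizes lie in $[2g-1,6g]$, so each needs at least $g$ digit changes before it can trigger a repair.

A piece is *pending* from its arrival in a round until it is applied. Pending pieces wait at levels $0,\dots,I$, each of which has an inbox. Let $C$ be a large absolute constant.

**Algorithm 4.1 (Round $t$).**

1. **Route.** For each piece of batch $t$, let $j$ be the number of buckets lying wholly above its position. Its level is the largest $i\in\{1,\dots,I\}$ with $j\ge32\cdot2^i$, or $0$ if there is no such $i$. Append the piece to the inbox of that level.
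2. **Release.** For each $i$ with $2^i\mid t$, turn the contents of inbox $i$, if any, into a *job* of level $i$. Its *deadline* is the end of round $t+2^i-1$. A job sorts its pieces and then applies them in increasing order of position.
3. **Work.** Run unfinished jobs, lowest level first. Stop when none remains, or $4g$ pieces have been applied in this round, or $Cg\sigma$ steps have been spent in this phase. A sort may be suspended at any step. An application, with its searches and repairs, is never interrupted.
4. **Report.** Output the $9g$ highest nonzero digits, or all of them if there are fewer. Call their value $Z_t$.

A job remembers the bucket containing its previous position, and forgets it upon suspension or repair. It searches the tree only if the bucket is forgotten or does not contain the next position. The carry goes to the same bucket or to the next one in the list.

For routing, select the $(32\cdot2^i)$-th bucket from the top for each $i$ for which it exists, and put the lower endpoints in a small set. This costs $O(\lambda^2)$, after which each piece is routed in constant time. An application costs $O(g)$ at worst. A whole round therefore takes $O(g\sigma)$ time.

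### 4.2 Deadlines and Reports

The **rank** of a position is the number of nonzero digits of the main table strictly above it. The two caps in Step 3 serve different purposes. The cap on steps bounds the running time. The cap on pieces bounds how fast ranks change, independently of $C$.

**Lemma 4.2 (Deadlines).** *For sufficiently large $C$, every job meets its deadline. The main table is always tame with at most $2\nu$ nonzero digits, and at most $\nu$ pieces are pending. At the end of each round, every pending piece has rank at least $32g$.*

*Proof.* Assume that all deadlines before round $\tau$ were met. We consider the execution through round $\tau$ and show that the deadlines of that round are met too.

*Ranks.* A level-$i$ piece routed in round $r$ has its deadline no later than round $r+2^{i+1}-2$. It has therefore been pending in fewer than $2^{i+1}$ rounds. So at most $2^{I+1}g$ pieces are pending at any time.

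The applied pieces have the column sums of the received pieces together with the negations of the pending ones. Their load is at most $2m+2^{I+1}g\le\nu$, and Lemma 3.2 applies.

Each rank changes by at most $8g$ per round. When a piece is routed, its rank lies between $gj$ and $8g(j+1)$. For $i\ge1$, a pending level-$i$ piece therefore has rank at least

$$32\cdot2^ig-8g\cdot2^{i+1}=16\cdot2^ig\ge32g. \tag{4}$$

In the other direction, every level-$i$ piece has rank $O(2^ig)$ when routed. For $i<I$ this holds because $j<64\cdot2^i$. For $i=I$ it holds because $2\nu=O(2^Ig)$.

*Spans.* Fix a job $J$ of level $i$, released in round $t\le\tau$. Its *span* lasts from its release until it finishes or round $\tau$ ends. The span covers at most $2^i$ rounds, and only jobs of level $i'\le i$ run in it.

Since $2^{i'}$ divides $t$, any level-$i'$ job released before round $t$ had its deadline before round $t$ and is finished. Hence at most $2^{i-i'}$ jobs of level $i'$ run in the span. All their pieces were routed in rounds $t-2^i+1,\dots,t+2^i-1$. Thus

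$$\text{the jobs running in the span hold fewer than }2^{i+1}g\text{ pieces in total.} \tag{5}$$

*Repairs.* Let $\kappa$ be the lowest position in $J$ and the other jobs running in its span. A piece at $\kappa$ had rank $O(2^ig)$ when routed, which happened within $2^i$ rounds of round $t$. So $\kappa$ has rank $O(2^ig)$ at the start of the span, and only $O(2^i)$ buckets then meet $[\kappa,\infty)$.

All digit changes in the span occur in $[\kappa,\infty)$. Each of those initial buckets triggers at most one repair. Any other repair is triggered by a bucket that was created in the span and has since received at least $g$ digit changes. By (5), the span contains $O(2^i)$ repairs.

*Searches.* Call a search a *crossing* if the job remembers a bucket containing its previous position $k$ but not its next position $k'$. Some bucket then has its lower endpoint in $(k,k']$. The positions of $J$ are sorted, so different crossings of $J$ give different endpoints, all above $\kappa$. There are $O(2^i)$ such endpoints initially, and repairs create $O(2^i)$ more. Hence $J$ makes $O(2^i)$ crossings.

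This bound holds for every job, with its own level in place of $i$. The number of crossings by all jobs in the span of $J$ is therefore

$$\sum_{i'\le i}2^{i-i'}\,O(2^{i'})=O(2^i\lambda).$$

Every other search follows a repair, or the start or resumption of a job. At most one job per level runs in a round, so there are $O(2^i\lambda)$ of these as well. All searches together cost $O(2^i\lambda^2)=O(2^ig)$.

*Total work.* A job has $O(m)$ pieces. It can be sorted at cost $O(\sigma)$ per piece by merging $O(1)$ sorted lists of length at most $m$. Sorting, applications, repairs, searches and job selection in the span thus take at most $C_02^ig\sigma$ steps, where $C_0$ does not depend on $C$. Choose $C>2C_0$.

Suppose $J$ misses a deadline in round $\tau$. Then each of the $2^i$ work phases in its span ended at a cap. By (5), fewer than $2^{i-1}$ ended at the cap on pieces. At most $2^iC_0/C<2^{i-1}$ ended at the cap on steps. This is a contradiction, which completes the induction.

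Finally, level-$0$ pieces are applied in the round in which they arrive. So (4) covers every piece that is pending at the end of a round. ∎

**Lemma 4.3 (Reports suffice).** *Let $X_t$ be the value of the first $t$ batches. For every sum $V$ of at most $4g$ pieces, $\operatorname{RN}(X_t+V)=\operatorname{RN}(Z_t+V)$.*

*Proof.* If the main table has fewer than $9g$ nonzero digits, then nothing is pending by Lemma 4.2, and $X_t=Z_t$.

Otherwise let $h$ be the lowest reported position. A pending piece has more than $9g$ nonzero digits above it, so its position is at most $h-2$. The unreported digits and the pending pieces together give

$$|X_t-Z_t|\le\tfrac45B^h+\nu B^{h-1}\le B^h .$$

Since $9g\ge2(4g)+6$ and $4g+2\le\nu$, Lemma 3.3 applies with $v=4g$. ∎

### 4.3 The Aggregation Theorem

A *preview* returns the aggregate that a candidate single-slot edit would produce, without committing the edit.

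**Theorem 4.4 (Correct rounding, update cost, and history independence).** *Let $\sigma$ be a sorting cost. There is a deterministic structure, with $O(NH)$ space and initialization time, that has the following properties under any sequence of insertions, edits, visibility changes, withdrawals and Seal transactions.*

1. ***Correct rounding.*** *Every read and preview returns $n_z$ and $\operatorname{RN}(b_z)$ for all $z\in\Omega$.*
2. ***Complexity.*** *A single-slot update takes $O(N\sigma)$ worst-case time. A read or preview takes $O(N)$ worst-case time. Seal requires no work on the aggregate.*
3. ***History independence.*** *The returned bits depend only on the multiset of current contributions. They do not depend on slot assignment, update order, withdrawn records or folding.*

*In particular, updates take $O(N\log\log H)$ worst-case time in every format, and $O(N)$ worst-case time when $E=O(\log W)$. With randomization they take $O(N\sqrt{\log\log H})$ expected amortized time, with the same outputs.*

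*Proof.* Consider one world. Let *period $t$* consist of the $g/2$ insertions and deletions that emit batch $t$. Reports and batches with nonpositive index are empty. Reads in period $t$ are served by a small table $A_t$, with $A_1$ initially zero. During period $t$ we do three things:

- Execute round $t-1$, if $t>1$.
- Build $A_{t+1}$ from the zero table by applying the digits of report $t-2$ and the pieces of batch $t-1$.
- Apply each arriving piece to both $A_t$ and $A_{t+1}$.

The first two tasks take $O(g\sigma)$ steps, including the clearing of reused memory. We spread them evenly over the period, so each insertion or deletion costs $O(\sigma)$ in the worst case.

After any update in period $t$, the true sum is $X_{t-3}+V$ and $A_t$ has value $Z_{t-3}+V$, where $V$ is a sum of at most $3g$ pieces. To preview, apply up to $8\le g$ further pieces to $A_t$, round, and restore the changed digits. A read is a preview with no pieces.

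The table $A_t$ results from at most $13g\le\nu$ applications. It is therefore tame and has at most $26g=O(W^2)$ nonzero digits. By Lemma 3.4 the answer takes constant time, and by Lemma 4.3 it is the rounding of the true sum.

The main table uses $O(m)$ words, allocated in blocks of $O(g)$. Level $i$ needs $O(2^ig)$ words for its inbox, its single job and its sorting workspace. The total is $O(m)$.

For the ledger, use one such structure per world, keep each $n_z$ in an integer counter, and store the current contribution of each editable slot. A slot update is at most one deletion and one insertion per world. A preview uses at most four pieces per world. Seal leaves the summands where they are, and there are still at most $m$ of them. This proves parts 1 and 2. Part 3 follows from part 1.

Han's algorithm [2] gives $\sigma=O(\log\log H)$. If $E=O(\log W)$, there are only $W^{O(1)}$ possible keys, and grouping the records in a small set gives $\sigma=O(1)$.

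For the randomized bound, run the algorithm of [3] to completion whenever a job is released, outside the work phase. Run everything else with $\sigma=1$. Lemma 4.2 still holds, and each piece takes part in one sort. ∎

The case $E=O(\log W)$ includes all IEEE-754 binary interchange formats that fit in a word. Table 1 compares the resulting bounds.

**Table 1.** Worst-case costs per world.

| Strategy | Update | Preview | Returned log mass |
|---|---|---|---|
| Direct subtraction | $O(1)$ | $O(1)$ | depends on the whole history |
| Segment tree [1] | $O(\log H)$ | $O(\log H)$ | depends on slots and folding |
| Plain fixed-point accumulator [7] | $O(1+2^E/W)$ | $O(1+2^E/W)$ | correctly rounded |
| Theorem 4.4 | $O(\sigma)$, at most $O(\log\log H)$ | $O(1)$ | correctly rounded |

### 4.4 Sorting Is Necessary

**Proposition 4.5 (Converse).** *Suppose that for each capacity $r\le m$, a deterministic structure with $O(r)$ space and initialization time supports insertion, deletion and reading in amortized time $T\ge1$. Suppose that on nonpositive summands its reads are within a factor of two of the true sum. Then $\lceil T\rceil$ is a sorting cost.*

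*Proof.* Consider $r$ records with $E$-bit keys. If $E<16$ or $r\ge2^{E/4}$, radix sort takes $O(r)$ time. Otherwise we make two stable passes, first on the low half of the key and then on the high half.

Let $x_0,\dots,x_{r-1}$ be the half-keys of a pass, and set

$$e_i=4\bigl(2^{\lceil\log_2r\rceil}x_i+i\bigr)<2^{3E/4+4}\le2^E .$$

Insert the numbers $-2^{e_i}$. The exponents are distinct multiples of four. If $e$ is the largest one present, the sum has magnitude in $[2^e,\frac{16}{15}2^e]$. The read then has magnitude in $[2^{e-1},2^{e+2})$, which identifies $e$ and its index $i$.

Delete that summand and repeat. This lists the pairs $(x_i,i)$ in decreasing order in $O(rT)$ time. Reversing the list completes the pass. ∎

For a fixed number of worlds, maintaining the log masses thus has the same complexity as sorting exponents, up to constant factors. Correct rounding of signed sums in worst-case time is no harder than factor-two approximation of same-sign sums in amortized time.

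## 5 Tempered Reads and Gradient Alignment

### 5.1 An Error Bound Independent of Magnitudes

By Theorem 4.4 and [1, Proposition 3.5], reading from the rounded log masses has total-variation error at most $\tanh(\frac u2\max_z|b_z|)$. A large term shared by all worlds can still spoil this read. The remedy is to subtract the largest score before rounding.

As in [1], we measure the error of the exact softmax of the computed scores.

**Proposition 5.1 (Rounded gaps).** *Let $\beta>0$ be a machine number supplied at read time. Put $s=b-\beta n$ and $t_z=\max_{z'}s_{z'}-s_z$. Then*

$$\bigl\|\operatorname{softmax}(-\operatorname{RN}(t))-p_\beta\bigr\|_{\mathrm{TV}}\le\frac{u\log N}{1-u}.$$

*The vector $\operatorname{RN}(t)$ can be read in $O(N)$ time, with $O(N^2\sigma)$ update time and $O(N^2H)$ space. For a fixed format such as binary64, $O(N)$ update time and $O(NH)$ space suffice.*

*Proof.* Maintain $b_z-b_{z'}$ for every pair of worlds, as a sum of at most $2m$ terms. The number $\beta(n_z-n_{z'})$ splits into two pieces. One preview therefore returns $\operatorname{RN}(s_z-s_{z'})$, which has the exact sign. With $O(N)$ previews we find a maximizer and all rounded gaps. In a fixed format, each exact $b_z$ fits in $O(1)$ words, and the differences can be formed directly.

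For the error bound, put $\varepsilon=\operatorname{RN}(t)-t$. For $\theta\in[0,1]$ let $t^\theta=t+\theta\varepsilon$ and $p^\theta=\operatorname{softmax}(-t^\theta)$. Then $|\varepsilon_z|\le ut_z\le\frac u{1-u}t^\theta_z$.

Some coordinate of $t^\theta$ is zero, so the softmax denominator is at least one and $t_z^\theta\le-\log p^\theta(z)$. Entropy is at most $\log N$, so

$$\tfrac12\|\partial_\theta p^\theta\|_1=\tfrac12\mathbb E_{p^\theta}\bigl|\varepsilon-\mathbb E_{p^\theta}\varepsilon\bigr|\le\mathbb E_{p^\theta}|\varepsilon|\le\frac{u\log N}{1-u}.$$

Integrating over $\theta$ proves the claim. ∎

### 5.2 The Optimal Sign-Agreement Threshold

Let $\mathcal A$ be a finite set of candidate edits, with scores $s_a\in\mathbb R^\Omega$, weights $w=\operatorname{softmax}(\alpha)$ and selected branch $a^*$. For a nonempty outcome $Y\subseteq\Omega$, put

$$\ell(s)=-\log\sum_{z\in Y}\operatorname{softmax}(s)_z,\qquad L_a=\ell(s_a),\qquad R=\sum_aw_aL_a .$$

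The exact and straight-through gradients of [1] are

$$\frac{\partial R}{\partial\alpha_j}=w_j(L_j-R),\qquad g_j^{\mathrm{ST}}=w_j\Bigl\langle\nabla\ell(s_{a^*}),\,s_j-\sum_aw_as_a\Bigr\rangle .$$

For single-slot candidates, Theorem 4.4 supplies the previews needed by either gradient in $O(N|\mathcal A|)$ time.

Suppose that $d_a=s_a-s_{a^*}$ satisfies $\max d_a-\min d_a\le\Delta_a$, with $\Delta_{a^*}=0$. Define $\Phi(0)=0$ and, for $\Delta>0$,

$$\Phi(\Delta)=\max_{0\le q\le1}\bigl[\log(1-q+qe^\Delta)-q\Delta\bigr]=x-1-\log x,\qquad x=\frac{\Delta}{e^\Delta-1}.$$

This is the logarithm of Specht's ratio [8]. It is at most $\Delta^2/8$ by Hoeffding's lemma [9], and equals $\Delta-\log\Delta-1+o(1)$ for large $\Delta$.

**Theorem 5.2 (Optimal threshold).** *Fix $j\in\mathcal A$, and put $U=(1-w_j)\Phi(\Delta_j)$ and $U'=\sum_{a\ne j}w_a\Phi(\Delta_a)$. The two gradient components have the same strict sign in each of these cases:*

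1. ***Single-world outcomes:*** *$|Y|=1$ and $|L_j-R|>\max(U,U')$.*
2. ***Arbitrary outcomes:*** *$|L_j-R|>U+U'$.*

*For every choice of $w$, $a^*$, $j$ and $(\Delta_a)$, any smaller nonnegative threshold admits a finite ledger on which the two signs are opposite.*

*Proof.* Let $p=\operatorname{softmax}(s_{a^*})$, and let $p_Y$ be $p$ conditioned on $Y$. For a distribution $\pi$, write $J_\pi(d)=\log\mathbb E_\pi e^d-\mathbb E_\pi d$. Jensen's inequality and the chord bound for the exponential give $0\le J_\pi(d_a)\le\Phi(\Delta_a)$. We have $L_a-L_{a^*}=l_a+r_a$, where

$$l_a=\mathbb E_pd_a-\mathbb E_{p_Y}d_a,\qquad r_a=J_p(d_a)-J_{p_Y}(d_a).$$

With $\Lambda(x)=(1-w_j)x_j-\sum_{a\ne j}w_ax_a$, it follows that

$$g_j^{\mathrm{ST}}=w_j\Lambda(l),\qquad L_j-R=\Lambda(l)+\Lambda(r).$$

In general $|r_a|\le\Phi(\Delta_a)$, so $|\Lambda(r)|\le U+U'$. If $|Y|=1$, then $r_a\ge0$, so $-U'\le\Lambda(r)\le U$. This proves sufficiency.

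For optimality, let $q_a\in(0,1)$ attain $\Phi(\Delta_a)$. Let $\Omega$ consist of two copies of $\{0,1\}^{\mathcal A}$, and let $Y$ be one of them. Choose $p$ so that $p(Y)=\eta$ and, within each copy, the coordinates $x_a$ are independent with means $q_a$. For small $\zeta>0$, assign each branch one of three types:

- Type $+$: $d_a=\Delta_ax_a$ outside $Y$, and $d_a=q_a\Delta_a+\zeta\Phi(\Delta_a)$ on $Y$.
- Type $-$: the same, with the two copies exchanged.
- Type $0$: $d_a=0$.

The range constraints hold for small $\zeta$. As $\eta\to0$, the remainder $r_a$ tends to $\bar r_a=\Phi(\Delta_a)$, $-\Phi(\Delta_a)$ or $0$, according to type, and $l_a\to-\zeta\bar r_a$. Hence

$$g_j^{\mathrm{ST}}/w_j\to-\zeta\Lambda(\bar r),\qquad L_j-R\to(1-\zeta)\Lambda(\bar r).$$

If $\Lambda(\bar r)\ne0$, the signs are opposite while $|L_j-R|$ is arbitrarily close to $|\Lambda(\bar r)|$.

Giving $j$ type $+$ and all other branches type $-$ yields $\Lambda(\bar r)=U+U'$. Using types $+$ and $0$ in the two possible ways yields $U$ and $-U'$. In those two cases every $d_a$ is constant on $Y$, so $Y$ can be merged into one world. All these scores arise from a uniform prior and candidate positive factors proportional to $e^{s_a}$ on one handle. ∎

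Replacing $\Phi(\Delta)$ by $\Delta^2/8$ in part 1 recovers the criterion of [1, Theorem 5.3]. An edit that changes zero counts moves scores by multiples of $\beta$. The required loss advantage therefore grows at most linearly in $\beta$, whereas the earlier criterion grows quadratically.

## 6 Verification on Binary64 Examples

The following cases can be checked by hand. We report no implementation or timings.

**Slot assignment.** Put $(-1,-2^{53},2^{53},0)$ in four consecutive leaves. The segment tree rounds $-1-2^{53}$ to $-2^{53}$ and returns $0$. After the two middle leaves are exchanged, it returns $-1$. Theorem 4.4 returns $-1$ in both cases.

**Folding.** For the leaves $(-1,0,-2^{-53},-2^{-53})$ of [1], sealing the third leaf changes the tree's root from $-1-2^{-52}$ to $-1$. Theorem 4.4 returns the exact sum $-1-2^{-52}$ before and after.

**A shared large term.** Take two worlds with a uniform prior and live log factors $(-2^{60},-2^{60})$ and $(-1,0)$. Both log masses round to $-2^{60}$, so a read from them gives the first world probability $1/2$. Proposition 5.1 returns the gaps $(1,0)$ and the correct probability $1/(1+e)$.

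## 7 Related Work, Scope, and Conclusion

**Exact summation.** Long accumulators go back to Kulisch and Miranker [7], and Neal [10] gives fast binary64 versions. Constant-time exact updates for one fixed format follow from this classical idea, and we do not claim them as new. Veldhuizen [11] uses arbitrary-precision sums for incremental database aggregates, after noting both subtraction drift and dependence on tree shape.

Signed digits with local carries are due to Avizienis [12]. The closest arithmetic work is by Goodrich and Eldawy [13]. They treat the exponent width as a parameter and use sparse, truncated signed-digit accumulators for static parallel summation. Section 3 adapts these ideas to deletions and to updates that are unknown at the time of truncation.

**Sorting and priority queues.** Thorup [14] proved that priority queues are equivalent to sorting, and Wei and Yi [15] gave an amortized external-memory analogue with lazy deletions. Our geometric levels, inboxes and polylogarithmic buckets follow that line of work. A sum poses an additional difficulty: terms of unrelated handles can cancel, with no pointer between them, and a long cancelling run must be cleared before a read reaches it. The lowest-level-first rule is rate-monotonic scheduling [16], and the background construction of small tables is a standard rebuilding technique [17]. Encoding sort keys as exponents, as in Proposition 4.5, was used by Gan et al. [18] for dynamic subset sampling.

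**Dictionaries.** Storing the table of Section 3 in an exponential search tree [19] would give $O(\sqrt{\log H/\log\log H})$ worst-case time per world. Hashing its digits and using Thorup's queue is another route to the randomized bound. The deterministic worst-case equivalence is the part that needs the scheduling of Section 4. Deterministic dictionaries were recently shown to require $\Omega(\log\log r)$ time per operation on $r$ keys, even over polynomial universes [20]. No superconstant per-key lower bound is known for sorting.

**Scope and conclusion.** Correct rounding refers to the encoded log factors, and history independence refers to outputs rather than memory contents. Proposition 4.5 is a reduction, not an unconditional lower bound, and it concerns structures that expose the log mass, as the segment tree does. We process a block edit slot by slot, so the tree can be faster when a block covers a large fraction of the ledger.

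Within this scope, correctly rounded evidence aggregation costs the same per world as integer sorting, and any faster linear-space sorting algorithm improves it directly. It remains open whether the gap read of Proposition 5.1 can be supported with $O(N\sigma)$ update time in every format.
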